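\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ngl}{\mathfrak{n}_t}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Sharp Feature-wise Convergence Rates of\\ Weighted Blurring Mean Shift on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted blurring mean shift clusters data by repeated local averaging, in a metric whose feature weights are learned along the way. Chakraborty, Paul and Das showed that for an infinite Gaussian population with diagonal covariance, the standard deviation of feature $l$ satisfies $s_l^{(t+1)}/(s_l^{(t)})^3\to 2w_l/h$, where $w_l$ is the limiting weight and $h$ is the bandwidth. We give the sharp form of this law for the algorithm itself, with a Gaussian or truncated Gaussian kernel, on every finite data set in $\Real^p$. In each cluster, every feature and every principal axis that does not vanish in finite time collapses with order exactly three, in the sense that $\log s^{(t+1)}/\log s^{(t)}\to3$. The value $2w_l/h$ is always an asymptotic lower bound for the cubic ratio, and we find the true limit in the absence of a resonance between the decay exponents. With a resonance the ratio can diverge. We prove that for $p\ge2$ it is at most $\exp(O(t^{2p-3}))$, and that the exponent $2p-3$ is attained in every such dimension.
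\end{abstract}

\section{Introduction}

Mean shift \citep{fukunaga1975,cheng1995} is a standard way to cluster data when the number of clusters is unknown. Its blurring version (BMS) replaces every point by a kernel average of the current points, until groups of points merge. To deal with uninformative features, \citet{chakraborty2021} proposed Weighted Blurring Mean Shift (WBMS), which also learns a weight $w_l^{(t)}$ for each feature.

Much of the appeal of these methods lies in their speed. \citet{carreira2006} found that a Gaussian population stays Gaussian under BMS and shrinks cubically. The main theorem of \citet{chakraborty2021} carries this over to WBMS, one feature at a time. For a Gaussian population with diagonal covariance, the standard deviation of feature $l$ tends to zero, and
\begin{equation}\label{old}
\lim_{t\to\infty}\frac{s_l^{(t+1)}}{(s_l^{(t)})^3}=\frac{2w_l}{h},\qquad w_l=\lim_{t\to\infty}w_l^{(t)} .
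\end{equation}
In that model the update is linear and acts on each feature separately. Neither property holds for a general sample.

For finite samples and a fixed metric, convergence was studied by \citet{cheng1995} and \citet{chen2015}, and for the related diffusion condensation process by \citet{huguet2022}. The closest work to ours is that of \citet{yamasaki2024}. They treat a wide class of kernels, allow several limiting clusters, and obtain rate bounds, including cubic upper bounds on the overall size of a collapsing cluster. A bound on the overall size concerns the widest direction of the cluster. It gives no lower bound on the spread of a feature and does not control the ratio in \eqref{old}. To our knowledge, the behavior of this ratio on general finite samples was not known even with fixed weights.

This paper settles how small and how large the ratio can be, with no assumption on the data. Our contributions are as follows.
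\begin{itemize}
\item In Section~\ref{rate} we show that the $k$-th principal standard deviation of any cluster, unless it vanishes, is $\exp\{-\gamma_k3^t+O(t^{2k-3})\}$ with $0<\gamma_k<\infty$. Each nonvanishing feature decays with one of the exponents $\gamma_k$.
\item The same result, Theorem~\ref{main}, shows that the ratio in \eqref{old} lies between $2w_l/h-o(1)$ and $C\exp(Ct^{2p-3})$. If the exponent of the feature is not a sum of smaller exponents, the ratio converges, and we identify the limit.
\item In Section~\ref{sharp} we prove that the powers $t^{2k-3}$, $k\ge2$, are attained simultaneously on an open set of data sets. We also construct data on which the ratio of a feature is $\exp(\Theta(t^{2p-3}))$.
\end{itemize}

Several ideas in the proofs come from elsewhere. The analysis of a nearly constant kernel matrix through monomials is that of the flat limit \citep{barthelme2021}. The ordering of directions by their exponents is modeled on the filtration of \citet{oseledets1968}. The triangular polynomial maps in Section~\ref{rate} are the sub-resonance polynomials of normal form theory \citep{guysinsky1998,kalinin2017}. The main new ingredients are the reduction of WBMS to a cubic matrix recursion and the analysis of that recursion in Lemma~\ref{matrix}.

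\subsubsection*{A Motivating Example}
Freeze the weights so that the kernel is $e^{-|x-x'|^2/2}$, and take an isosceles triangle with horizontal base $2a$ and height $b$, where $0<b\le a^2$. One step produces another isosceles triangle. With $k_1=e^{-(a^2+b^2)/2}$ and $k_2=e^{-2a^2}$, its dimensions are
\[
a'=\frac{a(1-k_2)}{1+k_1+k_2}=\frac{2a^3}{3}\,(1+O(a^2)),\qquad
b'=\frac{b(1+k_2-2k_1^2)}{(1+2k_1)(1+k_1+k_2)}=\frac{b(a^4+2b^2)}{9}\,(1+O(a^2)).
\]
Thus $q=b/a^2$ obeys $q'=\frac14q(1+2q^2)(1+O(a^2))$. If $a$ is small, $q$ decays like $4^{-t}$ and $b'/b^3$ grows like $16^t$. The term $a^4b$, which is responsible for this, comes from the square of the first feature. In higher dimensions the effect passes from each axis to the next and grows on the way.

\section{Weighted Blurring Mean Shift}

This section recalls the algorithm and records what a single step does to a small cloud.

\subsection{Formulation}
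Let $\bx_1,\dots,\bx_n\in\Real^p$ and $h,\lambda>0$, and write $\|\bx\|_{\bw}^2=\sum_lw_lx_l^2$. Starting from $\by_i^{(0)}=\bx_i$, WBMS iterates
\begin{equation}\label{update}
\by_i^{(t+1)}=\frac{\sum_jK(\|\by_i^{(t)}-\by_j^{(t)}\|_{\bw^{(t)}})\,\by_j^{(t)}}{\sum_jK(\|\by_i^{(t)}-\by_j^{(t)}\|_{\bw^{(t)}})},\qquad
w_l^{(t)}\propto\exp\Big\{-\frac1{n\lambda}\sum_i(x_{il}-y_{il}^{(t)})^2\Big\},
\end{equation}
with $\sum_lw_l^{(t)}=1$. We take $K(d)=e^{-d^2/h}$ for $d\le d_{\max}$ and $K(d)=0$ otherwise, where $0<d_{\max}\le\infty$. The case $d_{\max}=\infty$ is the kernel used for \eqref{old}. A finite cutoff allows several clusters to survive in the limit.

\subsection{Notation}
On $\Real^n$ we use $\ip fg=\frac1n\sum_if_ig_i$, with norm $\|f\|$ and standard deviation $\sd(f)=\min_c\|f-c\one\|$. Other coordinate spaces carry the usual norm $|\cdot|$. Adjoints $B^*$ and singular values $\sv_1(B)\ge\sv_2(B)\ge\cdots$ refer to these inner products. We write $\Pi_V$ for the orthogonal projection onto $V$. For a matrix $X$ with rows $x_i$ and a multi-index $\alpha$, the vector $X^\alpha\in\Real^n$ has entries $x_i^\alpha$.

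A sequence is \emph{negligible} if it is $O(e^{-c3^t})$ for some $c>0$. The symbol $\ngl$ stands for any negligible sequence of numbers, vectors or matrices. Tail sums of a negligible sequence are negligible, and so is its product with $e^{o(3^t)}$. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such factors.

\subsection{A Single Step}
Let the rows $x_i$ of $X\in\Real^{n\times p}$ have diameter $\varepsilon\le1$, with the origin in their convex hull. Let $P$ be the matrix $(e^{-|x_i-x_j|^2/2})$ normalized to have row sums one. Put $g_i=e^{-|x_i|^2/2}$ and $\mathcal Z(x)=\frac1n\sum_jg_je^{x\cdot x_j}$. Expanding $e^{x_i\cdot x_j}$ gives
\begin{equation}\label{factor}
P=Z^{-1}EG,\qquad E=\sum_\alpha\frac{X^\alpha(X^\alpha)^*}{\alpha!},\qquad G=\diag(g_i),\qquad Z=\diag(\mathcal Z(x_i)).
\end{equation}
The diagonal entries of $G$ and $Z$ are $e^{O(\varepsilon^2)}$. Since $GZP$ is symmetric, $P$ has the stationary distribution $\pi_i\propto g_i\mathcal Z(x_i)$.

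\begin{lem}\label{step}
Place the origin at $\sum_i\pi_ix_i$, and let $\sigma=\max_{|u|=1}\sd(Xu)$. There is $C=C(n,p)$ such that
\begin{gather}
\sum_\alpha\frac{\ip{X^\alpha}{Gf}^2}{\alpha!}\le e^{C\varepsilon^2}\sd(f)\sd(Pf)\qquad\text{if }\pi^\top f=0,\label{fock}\\
e^{-C\varepsilon^2}\sd(Xu)^3\le\sd(PXu)\le e^{C\varepsilon^2}\sigma^2\sd(Xu)\qquad\text{if }|u|=1.\label{twosided}
\end{gather}
\end{lem}
\begin{proof}
Reweighting the points by factors $e^{O(\varepsilon^2)}$ changes norms and standard deviations by factors of the same form. By \eqref{factor}, the left side of \eqref{fock} equals $\ip{GZf}{Pf}$. Both $f$ and $Pf$ have $\pi$-mean zero, so \eqref{fock} follows from the Cauchy--Schwarz inequality under $\pi$.

For $f=Xu$, the terms with $|\alpha|=1$ add up to $|X^*Gf|^2\ge\ip f{Gf}^2\ge e^{-C\varepsilon^2}\sd(f)^4$. This gives the lower bound in \eqref{twosided}. For the upper bound, subtract a constant from $f$ so that $\ip\one{Gf}=0$. Then $Pf=Z^{-1}(XX^*+O(\varepsilon^4))Gf$, while $\sv_1(X)\le e^{C\varepsilon^2}\sigma$ and $\varepsilon=O(\sigma)$.
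\end{proof}

\section{Convergence Guarantees and Rates}

We first show that the points and the weights converge. We then study two recursions and use them to find the rates. In this section constants may depend on the data and on the parameters, and $t$ is sufficiently large.

\subsection{Convergence Guarantee}
We use the following theorem of \citet{lorenz2005}. Suppose that the stochastic matrices $P_t$ have positive diagonals and symmetric zero patterns, and that their positive entries are bounded below uniformly in $t$. Then the products $P_t\cdots P_0$ converge.

\begin{thm}\label{conv}
The points $\by_i^{(t)}$ and the weights $\bw^{(t)}$ converge with negligible errors, and the limit $\bw$ has positive entries. For large $t$, the kernel vanishes between points with different limits.
\end{thm}
\begin{proof}
The points stay in the convex hull of the data. Hence the weights and the nonzero kernel values are bounded below. By Lorenz's theorem the points converge, and therefore so do the weights.

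Join $i$ and $j$ if their kernel value is nonzero infinitely often. Eventually no other pairs interact. Suppose that some coordinate of the limits is not constant on a component of this graph. Then a vertex $i$ where it is maximal is adjacent to a vertex $j$ where it is smaller. Passing to the limit in \eqref{update}, along the times when $i$ and $j$ interact, gives a contradiction.

Thus each set of points with a common limit eventually evolves by itself, under the untruncated kernel. The norms $\|\cdot\|_{\bw^{(t)}}$ are uniformly equivalent, so \eqref{twosided} gives $\varepsilon_{t+1}\le C\varepsilon_t^3$ for the diameter of the set. As $\varepsilon_t\to0$, this diameter is negligible. The limit lies in the convex hull of the set, and $\bw^{(t)}$ is a smooth function of the points. Hence all errors are negligible.
\end{proof}

A \emph{cluster} is a maximal set of points with a common limit.

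\subsection{Two Recursions}
The first lemma says that negligible errors cannot create intermediate rates of decay.

\begin{lem}\label{dich}
Let $\theta_t\in(0,1]$, with $\log(1/\theta_t)$ bounded by a polynomial in $t$, and let $\eta_t\ge0$ be negligible. There is a negligible sequence $\eta_t'$ such that, whenever $x_t\ge0$ and $x_{t+1}\ge\theta_tx_t-\eta_t$ for $t\ge t_0$:
\begin{enumerate}
\item[(i)] $x_T\le\eta_T'$ implies $x_t\le\eta_t'$ for $t_0\le t\le T$;
\item[(ii)] either $x_t\le\eta_t'$ for all $t\ge t_0$, or $x_t\ge c\,\theta_{t_0}\cdots\theta_{t-1}$ for all large $t$.
\end{enumerate}
\end{lem}
\begin{proof}
The sequence $\eta_t'=\sum_{j\ge t}\eta_j/(\theta_t\cdots\theta_j)$ is negligible, and $\theta_t\eta_t'=\eta_t+\eta_{t+1}'$. Hence $x_{t+1}-\eta_{t+1}'\ge\theta_t(x_t-\eta_t')$, which gives both claims.
\end{proof}

The second lemma is the source of the odd powers of $t$. It needs no upper bound on $A_t$.

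\begin{lem}\label{matrix}
Let $Y_t\in\Real^{n\times m}$ be bounded, with $\sv_m(Y_t)\ge e^{-o(3^t)}$, and suppose that
\begin{equation}\label{rec}
Y_{t+1}=A_tY_t+Y_tY_t^*Y_t+\ngl .
\end{equation}
Assume that the $A_t$ are self-adjoint with a common range $N$, and that $A_t\succeq e^{-Ct^a}\Pi_N$ for some $a\ge0$. Then
\[
\sv_j(Y_t)\ge\exp(-Ct^{a+2j-1}),\qquad j=1,\dots,m.
\]
If moreover $\Pi_NY_t=\ngl$, then $Y_t^*Y_t=I+\ngl$.
\end{lem}
\begin{proof}
On $\Real^n\oplus\Real^m$ let $H_t=\left(\begin{smallmatrix}0&Y_t\\Y_t^*&0\end{smallmatrix}\right)$, and extend $A_t$ by zero. Then
\begin{equation}\label{dil}
H_{t+1}=A_tH_t+H_tA_t+H_t^3+\ngl .
\end{equation}
Call $V=V_1\oplus V_2$ \emph{admissible} if $N\subseteq V_1\subseteq\Real^n$ and $V_2\subseteq\Real^m$. Its \emph{excess} is $\dim V-\dim N$. Write $H_t=D+F$, where $D$ is block diagonal and $F$ is block off-diagonal with respect to $V\oplus V^\perp$. Let $d_t(V)$ be the Frobenius norm of $F$. Let $d_t^{\,i}$ be the minimum of $d_t(V)$ over the compact set of admissible $V$ of excess at most $i$; here $i$ is an index, and we set $d_t^{\,i}=1$ for $i=-1$.

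\emph{Step 1.} We claim that, uniformly over admissible $V$ of excess at most $i$,
\begin{equation}\label{defect}
d_{t+1}(V)\ge c\,e^{-Ct^a}(d_t^{\,i-1})^2\,d_t(V)-\ngl .
\end{equation}
Drop the index $t$ from $A_t$ and $H_t$, and put $d=d_t(V)$ and $\Delta=d_t^{\,i-1}$. Both $d$ and $\Delta$ are bounded, and we may assume $d>0$. The operator $A$ is block diagonal, and a product with an odd number of factors $F$ has trace zero. Therefore $\tr((AH+HA)F)=2\tr(AF^2)$ and
\[
\tr(H^3F)=2\tr(D^2F^2)+\tr(DFDF)+\tr(F^4)\ge\tr(D^2F^2)+\tr(F^4)=\tr(H^2F^2),
\]
by the Cauchy--Schwarz inequality. Pairing \eqref{dil} with $F$ now gives
\begin{equation}\label{pair}
d_{t+1}(V)\,d\ge\tr((A+H^2)F^2)-\ngl\,d .
\end{equation}
The trace is at least $\tr(F^4)\ge cd^4$. This proves \eqref{defect} when $d\ge\Delta/2$.

Suppose that $d<\Delta/2$. The operator $F^2$ is block diagonal and positive semidefinite, and its block on $V$ has trace $d^2/2$. By \eqref{pair}, it suffices to show that
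\begin{equation}\label{coercive}
\ip v{(A+H^2)v}\ge c\,e^{-Ct^a}\Delta^2\qquad\text{for unit }v\in V.
\end{equation}
If $i=0$, then $V=N$ and this is the hypothesis. Let $i\ge1$, and let $v\perp N$ be a unit vector in $V_1$ or in $V_2$. Then $V\cap v^\perp$ is admissible of excess at most $i-1$, so $\Delta^2\le d_t(V\cap v^\perp)^2\le d^2+2\|Hv\|^2$. Since $HV_1\perp HV_2$, we obtain
\begin{equation}\label{injective}
\|Hv\|\ge\tfrac12\Delta\|v\|\qquad\text{for all }v\in V\cap N^\perp .
\end{equation}
Now let $v\in V$ be any unit vector. If $\|\Pi_Nv\|\le c\Delta$ with $c$ small, then \eqref{injective} and the boundedness of $H$ give $\|Hv\|\ge\Delta/4$. Otherwise $\ip v{Av}\ge c^2\Delta^2e^{-Ct^a}$. This proves \eqref{coercive}, and hence \eqref{defect}.

\emph{Step 2.} Minimize \eqref{defect} over $V$ and apply Lemma~\ref{dich}(ii) to $d_t^{\,i}$ for $i=0,1,\dots$ in turn. Stop at the first index $I$ for which the first alternative holds. Such an index exists, because $d_t$ vanishes on the whole space. By induction,
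\begin{equation}\label{ladder}
d_t^{\,i}\ge\exp(-Ct^{a+i+1})\qquad\text{for }i<I ,
\end{equation}
which also shows that the lemma applies at each stage. Let $V^{(T)}$ attain $d_T^{\,I}$. By \eqref{defect} and Lemma~\ref{dich}(i), $d_t(V^{(T)})\le\eta_t'$ for $t_0\le t\le T$. A limit point $V$ of the $V^{(T)}$ is thus a fixed admissible subspace, of excess at most $I$, with $d_t(V)=\ngl$.

\emph{Step 3.} For this $V$ we have $Y_t=Y_t'\oplus Y_t''+\ngl$, where $Y_t':V_2\to V_1$ and $Y_t'':V_2^\perp\to V_1^\perp$. Since $N\subseteq V_1$, equation \eqref{rec} gives $Y_{t+1}''=Y_t''Y_t''^*Y_t''+\ngl$. Each singular value $y_t$ of $Y_t''$ therefore satisfies $y_{t+1}=y_t^3+\ngl$ and $\log y_t=o(3^t)$. It follows that $\log y_{t+1}=3\log y_t+\ngl$, and solving backwards from infinity gives $\log y_t=\ngl$. If $\Pi_NY_t=\ngl$, the same argument applies to $V=N\oplus\{0\}$ and proves the last assertion of the lemma.

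If $I=0$, then $V_2=\{0\}$. If $I\ge1$, then \eqref{injective} and \eqref{ladder} give $\|Y_tv\|\ge\exp(-Ct^{a+I})|v|$ on $V_2$. In either case $\sv_m(Y_t)\ge\exp(-Ct^{a+I})$. This proves the bound for all $j$ with $2j-2\ge I$.

For $2j-2<I$, consider the span of $N$ and of the first $j-1$ left and right singular vectors of $Y_t$. It is admissible, its excess is at most $2j-2$, and its value of $d_t$ is at most $\sqrt{2m}\,\sv_j(Y_t)$. The bound follows from \eqref{ladder} with $i=2j-2$.
\end{proof}

\subsection{Convergence Rate}\label{rate}
Fix a cluster, and let $\Sigma_t$ be the empirical covariance matrix of its points at time $t$. Let $s_l^{(t)}=(\Sigma_t)_{ll}^{1/2}$ be the standard deviation of feature $l$. Put $M=\frac2h\diag(\bw)$. The \emph{principal standard deviations} $\sigma_1^{(t)}\ge\dots\ge\sigma_p^{(t)}$ are the square roots of the eigenvalues of $M^{1/2}\Sigma_tM^{1/2}$. Given positive numbers $\gamma_1,\dots,\gamma_r$, we call one of them \emph{resonant} if it is a sum of two or more of them, with repetitions allowed.

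\begin{thm}\label{main}
Consider any data set, any $h,\lambda,d_{\max}$ and any cluster. The rank $r$ of $\Sigma_t$ is eventually constant. There are exponents $0<\gamma_1\le\dots\le\gamma_r<\infty$, orthonormal vectors $v_1,\dots,v_r\in\Real^p$ and a constant $C$ with the following properties as $t\to\infty$.
\begin{enumerate}
\item[(a)] For $k\le r$,
\[
\log\sigma_k^{(t)}=-\gamma_k3^t+O(t^{2k-3}),\qquad
1-o(1)\le\frac{\sigma_k^{(t+1)}}{(\sigma_k^{(t)})^3}\le\exp(Ct^{2k-3}).
\]
If $\gamma_k$ is not resonant, the ratio tends to $1$.
\item[(b)] If the $l$-th coordinates $v_{1l},\dots,v_{rl}$ all vanish, then $s_l^{(t)}$ is eventually zero. Otherwise put
\[
\beta=\min\{\gamma_j:v_{jl}\ne0\},\qquad k=\max\{j:\gamma_j=\beta\},\qquad\omega_l=\sum_{j:\gamma_j=\beta}v_{jl}^2\in(0,1].
\]
Then
\[
\log s_l^{(t)}=-\beta3^t+O(1+t^{2k-3}),\qquad
\frac{2w_l}{h\,\omega_l}-o(1)\le\frac{s_l^{(t+1)}}{(s_l^{(t)})^3}\le C\exp(Ct^{2k-3}).
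\]
If $\beta$ is not resonant, the ratio tends to $2w_l/(h\,\omega_l)$.
\end{enumerate}
\end{thm}
\begin{proof}
In this proof $n$ is the size of the cluster. Let $D_t$ have the rows $M^{1/2}\by_i^{(t)}$, and put $s_t(u)=\sd(D_tu)$. By Theorem~\ref{conv}, $D_{t+1}=P_tD_t$, where $P_t$ is the matrix of Lemma~\ref{step} for the rows of $D_tL_t$. Here $L_t=I+\ngl$ is the lower triangular Cholesky factor of the metric at time $t$. This description is valid in any orthonormal basis of $\Real^p$. Let $\pi_t=\one/n+\ngl$ be the stationary distribution of $P_t$.

\emph{Step 1: the exponents.} By \eqref{twosided}, there is a negligible $\eta_t\ge0$ such that for $t\ge t_0$ and all unit $u$,
\begin{equation}\label{basic}
e^{-\eta_t}s_t(u)^3\le s_{t+1}(u)\le e^{\eta_t}(\sigma_1^{(t)})^2s_t(u).
\end{equation}
Hence the null space of $s_t$, and with it $r$, is constant for $t\ge t_0$. We may assume $r\ge1$. By the min-max principle, $\sigma_k^{(t+1)}\ge e^{-\eta_t}(\sigma_k^{(t)})^3$, which is the lower bound on the ratio in (a).

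Put $\zeta_t=\sum_{j\ge0}3^{-j-1}\eta_{t+j}$ and $\Phi_t(s)=3^{-t}(\zeta_t-\log s)$. Since $3\zeta_t=\eta_t+\zeta_{t+1}$, the sequences $\Phi_t(s_t(u))$ and $\Phi_t(\sigma_k^{(t)})$ are nonincreasing. Let $\gamma_k=\lim_t\Phi_t(\sigma_k^{(t)})$ and $R_k=R_k(t)=e^{-\gamma_k3^t}$ for $k\le r$. The two sides of \eqref{basic} give $\log\sigma_1^{(t+1)}=3\log\sigma_1^{(t)}+\ngl$. Thus $\gamma_1$ is finite and $\sigma_1^{(t)}=(1+\ngl)R_1$. As $\sigma_1^{(t)}\to0$, we get $0<\gamma_1\le\dots\le\gamma_r<\infty$.

Let $v_1^{(T)},\dots,v_p^{(T)}$ be orthonormal principal axes at time $T$. For $t_0\le t\le T$ and $k\le r$,
\[
\Phi_t(s_t(v_k^{(T)}))\ge\Phi_T(\sigma_k^{(T)})\ge\gamma_k .
\]
A limit point $(v_1,\dots,v_p)$ of these bases therefore satisfies $s_t(v_k)\le e^{\zeta_t}R_k$ for $k\le r$, and $s_t(v_k)=0$ for $k>r$. From now on we work in this basis.

\emph{Step 2: separating the scales.} Let $X_t=(I-\one\pi_t^\top)D_tL_t$, and let $E,G,Z$ be as in \eqref{factor} for $X_t$. Multiplication by $L_t$ adds to a column only multiples of itself and of later columns. Hence column $X_{t,k}$ is $O(R_k)$ for $k\le r$. The other columns vanish, and we delete them, together with the corresponding rows and columns of $L_t$. Since $P_tX_t=(I-\one\pi_t^\top)D_{t+1}L_t$, we also have $P_tX_{t,k}=O(R_k^3)$.

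Let $f_k$ be column $k$ of $X_tL_t^{-1}L_{t+1}$. It has $\pi_t$-mean zero, and
\begin{equation}\label{columns}
f_k=X_{t,k}+R_k\ngl,\qquad P_tf_k=P_tX_{t,k}+R_k^3\ngl,\qquad X_{t+1,k}=P_tf_k+R_k^3\ngl\one .
\end{equation}
The last term is the change of mean, $(\pi_t-\pi_{t+1})^\top P_tf_k$.

The matrix $\Xi_t=X_t\diag(1/R_k)$ is bounded, and
\[
\det(\Xi_t^*\Xi_t)=(1+\ngl)\prod_{k\le r}(\sigma_k^{(t)}/R_k)^2=e^{o(3^t)} .
\]
So $\sv_r(\Xi_t)\ge e^{-o(3^t)}$. By \eqref{fock}, $\ip{X_{t,j}}{GX_{t,k}}=O(R_k^2)$. If $\gamma_j<\gamma_k$, the $(j,k)$ entry of $\Xi_t^*\Xi_t$ is therefore $O(R_k/R_j)+\ngl=\ngl$. Group the indices into blocks of equal exponent. We conclude that, as quadratic forms, $\Xi_t^*\Xi_t$ and $X_t^*X_t$ are within factors $1+\ngl$ of their block diagonal parts.

Fix a block $\{k_0+1,\dots,k_0+m\}$ with exponent $\beta$. Put $\rho=e^{-\beta3^t}$, and let $Y_t$ consist of the columns of $\Xi_t$ in this block. The singular values of different blocks of $X_t$ are eventually ordered by their exponents, so
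\begin{equation}\label{block}
\sigma_{k_0+j}^{(t)}=(1+\ngl)\,\rho\,\sv_j(Y_t),\qquad j=1,\dots,m.
\end{equation}
If a fixed vector $u$ vanishes on the earlier blocks and has component $u_\beta\ne0$ in this one, then, since $L_t^{-1}$ is lower triangular,
\begin{equation}\label{direction}
s_t(u)=(1+\ngl)\,\rho\,\|Y_tu_\beta\| .
\end{equation}
In Steps 3--5 we prove, by induction over the blocks, that
\begin{equation}\label{goal}
\sv_j(Y_t)\ge\exp(-Ct^{2(k_0+j)-3}),\qquad\text{and}\qquad Y_t^*Y_t=I+\ngl\ \text{ if $\beta$ is not resonant.}
\end{equation}

\emph{Step 3: the recursion for a block.} Give the monomial $x^\alpha$ the weight $\alpha\cdot\gamma$, and write $\bR^\alpha=\prod_kR_k^{\alpha_k}$, so that $X_t^\alpha=O(\bR^\alpha)$. Let $\mathcal I$ be the finite set of $\alpha$ supported in $\{1,\dots,k_0\}$ with weight at most $\beta$, including $\alpha=0$. Let $B_t$ have the columns $X_t^\alpha/(\rho\sqrt{\alpha!})$, $\alpha\in\mathcal I$.

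Every monomial outside $\mathcal I$ is either a coordinate of our block or has weight at least $\beta+c$. The terms of $E$ of degree above $d$ sum to $O(R_1^{2d})$. Hence
\[
E=\rho^2(B_tB_t^*+Y_tY_t^*+\ngl).
\]
By \eqref{columns}, $\rho^{-2}P_tY_t=Y_{t+1}+\ngl$. Put $\widetilde Y_t=GY_t=Y_t+\ngl$. Since $ZP_t=EG$, $Z=I+\ngl$ and $Y_{t+1}$ is bounded,
\begin{equation}\label{prerec}
\widetilde Y_{t+1}=B_tB_t^*\widetilde Y_t+\widetilde Y_t\widetilde Y_t^*\widetilde Y_t+\ngl .
\end{equation}

\emph{Step 4: comparing $B_{t+1}$ with $B_t$.} For $k\le k_0$ let $U_k=X_{t+1,k}/R_k^2$. Write $x_i$ for the rows of $X_t$. By \eqref{factor} and \eqref{columns}, the $i$-th entry of $U_k$ is a negligible constant plus $F_k(x_i)/\mathcal Z(x_i)$, where
\[
F_k(x)=\sum_\alpha a_{k\alpha}x^\alpha,\qquad a_{k\alpha}=\frac{\ip{X_t^\alpha}{Gf_k}}{\alpha!\,R_k^2}.
\]
Each $a_{k\alpha}$ is bounded, by \eqref{fock}. It is also $O(\bR^\alpha/R_k)$, so it is negligible if $\alpha\cdot\gamma>\gamma_k$. Each Taylor coefficient of $1/\mathcal Z-1$ at zero is negligible. On the unit ball, the derivatives of $F_k/\mathcal Z$ of any fixed order are $O(1/R_k)$, and $|x_i|=O(R_1)$. A Taylor polynomial of large fixed degree therefore has error $\rho\ngl$ at the points $x_i$. Thus
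\begin{equation}\label{taylor}
U_k=T_k(X_t)+T_k'(X_t)+\rho\ngl,\qquad T_k(x)=\sum_{\alpha\cdot\gamma\le\gamma_k}a_{k\alpha}x^\alpha,
\end{equation}
where $T_k'$ is a polynomial of bounded degree with negligible coefficients, and polynomials are evaluated row by row.

The map $T=(T_1,\dots,T_{k_0})$ involves only the first $k_0$ variables, and composition with $T$ does not increase weights. It therefore acts on the span of $\{x^\alpha/\sqrt{\alpha!}:\alpha\in\mathcal I\}$ by a matrix $\Theta_t$. On each earlier block, $T$ is a linear map of the variables of that block plus a polynomial in the variables of preceding blocks. Up to $\ngl$, the linear map is the corresponding diagonal block of $\Xi_t^*\Xi_t$. By the induction hypothesis, its inverse has norm at most $C\exp(Ct^{2k_0-3})$. Inverting $T$ block by block gives a polynomial map that also does not increase weights, with coefficients of size at most $C\exp(Ct^{2k_0-3})$. Hence
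\[
\|\Theta_t^{-1}\|\le\exp(Ct^{2k_0-3})\quad\text{if }k_0\ge2,\qquad\Theta_t=I+\ngl\quad\text{if }k_0\le1 .
\]
The second statement is trivial for $k_0=0$. For $k_0=1$, the map $T_1$ is affine with slope $(\sigma_1^{(t)}/R_1)^2+\ngl=1+\ngl$, and its constant term is negligible by \eqref{taylor}, because $U_1$ and $X_{t,1}$ are.

Let $\widetilde B_t$ have the columns $U^\alpha/(\rho\sqrt{\alpha!})$, $\alpha\in\mathcal I$. Multiply out \eqref{taylor}, and recall that monomials outside $\mathcal I$ are $O(\rho)$ on $X_t$. This gives
\[
\widetilde B_t=B_t(\Theta_t+\ngl)+\ngl .
\]
Column $\alpha$ of $B_{t+1}$ is $(\bR^\alpha/\rho)^2$ times column $\alpha$ of $\widetilde B_t$. With $\kappa_t=\min_{\alpha\in\mathcal I}(\bR^\alpha/\rho)^2\ge1$, we obtain
\begin{equation}\label{compare}
\kappa_t^{-1}|B_{t+1}^*f|\ge\theta_t|B_t^*f|-\ngl\qquad\text{uniformly over unit }f\in\Real^n .
\end{equation}
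Here $\theta_t=\exp(-Ct^{2k_0-3})$ if $k_0\ge2$, and $\theta_t=1-\ngl\le1$ if $k_0\le1$. In both cases the partial products of $\theta_t$ are at least $e^{-Ct^a}$, where $a=\max(2k_0-2,0)$.

\emph{Step 5: reduction to Lemma~\ref{matrix}.} By \eqref{compare}, the min-max principle and Lemma~\ref{dich}, each singular value of $B_t$ is either negligible or at least $e^{-Ct^a}$. Let $N_t$ be the span of the left singular vectors of the second kind. Its dimension is constant. If $f\perp N_{t+1}$ is a unit vector, then $B_t^*f=\ngl$ by \eqref{compare}, and so $\Pi_{N_t}f=\ngl$. Hence $\Pi_{N_{t+1}}-\Pi_{N_t}=\ngl$, and $N_t$ converges to a subspace $N$ with negligible error.

Choose orthogonal matrices $Q_t=I+\ngl$ with $Q_tN_t=N$, and put $A_t=Q_t\Pi_{N_t}B_tB_t^*Q_t^*$. This operator is self-adjoint with range $N$, and $A_t\succeq e^{-Ct^a}\Pi_N$. Multiply \eqref{prerec} by $Q_t$. Since $(I-\Pi_{N_t})B_tB_t^*=\ngl$ and $(Q_{t+1}-Q_t)\widetilde Y_{t+1}=\ngl$, the sequence $Q_t\widetilde Y_t=Y_t+\ngl$ satisfies \eqref{rec}.

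If $\beta$ is resonant, then $k_0\ge1$ and $a+2j-1=2(k_0+j)-3$. Lemma~\ref{matrix} then gives \eqref{goal}.

If $\beta$ is not resonant, every $\alpha\in\mathcal I$ has weight below $\beta$, so $1/\kappa_t$ is negligible. By \eqref{compare}, the reciprocals of the singular values of the second kind are then negligible. Thus the inverse of $A_t$ on $N$ is negligible. But $A_tQ_t\widetilde Y_t$ is bounded by \eqref{rec}, so $\Pi_NQ_t\widetilde Y_t=\ngl$. Lemma~\ref{matrix} gives $Y_t^*Y_t=I+\ngl$, which implies all of \eqref{goal}. This completes the induction.

\emph{Step 6: conclusion.} Part (a) follows from \eqref{block}, \eqref{goal} and $\sigma_k^{(t)}\le e^{\zeta_t}R_k$. For (b), let $u$ be the $l$-th vector of the original basis, so that $s_t(u)=(2w_l/h)^{1/2}s_l^{(t)}$. If $u\perp v_1,\dots,v_r$, then $s_t(u)=0$. Otherwise $|u_\beta|^2=\omega_l$. Equations \eqref{direction} and \eqref{goal} give the expansion of $\log s_l^{(t)}$ and the upper bound on the ratio. By \eqref{direction}, $s_t(u)=(1+\ngl)s_t(u_\beta)$, so \eqref{basic} applied to $u_\beta/|u_\beta|$ gives the lower bound. If $\beta$ is not resonant, then $s_t(u)=(1+\ngl)\sqrt{\omega_l}\,e^{-\beta3^t}$, and the ratio tends to $2w_l/(h\,\omega_l)$.
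\end{proof}

The exponent $\gamma_1$ is never resonant. So the cubic ratio converges for every feature that has a component along the leading axes. The factor $\omega_l$ measures that component, and it does not appear in \eqref{old} because there the features are themselves principal axes. For example, suppose that $\gamma_1<\gamma_2$ and that no coordinate of $v_1$ vanishes. Then $\sum_l\omega_l=1$, and the limit is strictly larger than $2w_l/h$ for every feature.

\section{Sharpness of the Rates}\label{sharp}

We now construct data that attain the upper bounds of Theorem~\ref{main}. Fix $p\ge2$, $n\ge p+1$ and $h,\lambda,d_{\max}$, and put $m=p-1$. All data in this section have diameter below $\min(1,d_{\max})$. They form one cluster, their weights are uniformly bounded below, and each iterate depends continuously on the data. We write $\mu_1(S)\ge\mu_2(S)\ge\cdots$ for the eigenvalues of $S$.

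\subsection{Thin Clouds}
Let $J=I-\one\one^*$. In this section $X_t$ is the matrix of the points $\by_i^{(t)}$ centered at their ordinary mean, so that $X_{t+1}=JP_tX_t$. Let $M_t=\frac2h\diag(\bw^{(t)})$, and split off the top eigenvector of the Gram operator:
\[
\Gamma_t=X_tM_tX_t^*=\varepsilon_t^2z_tz_t^*+\varepsilon_t^4S_t,\qquad\|z_t\|=1,\quad z_t\perp\one,\quad S_tz_t=S_t\one=0 .
\]
Here $S_t\succeq0$ has rank at most $m$. Let $\varphi_t$ be the projection of $z_t^2/\sqrt2$ onto $\{\one,z_t\}^\perp$, where the square is taken entrywise. Put $T_t=\varphi_t\varphi_t^*+S_t$.

\begin{lem}\label{thin}
Suppose that $\|S_t\|\le1$ and that $\varepsilon_t$ is small. Then, with constants depending only on $n,p,h,\lambda$,
\[
\varepsilon_{t+1}=\varepsilon_t^3(1+O(\varepsilon_t)),\qquad z_{t+1}=z_t+O(\varepsilon_t^2),\qquad S_{t+1}=T_tS_tT_t+O(\varepsilon_t),
\]
for a suitable sign of $z_{t+1}$. If moreover $\|T_tv\|\ge\tau\|v\|$ on the range of $S_t$, where $0\le\tau\le1$, then
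\[
\|X_{t+1}u\|\ge\varepsilon_t^4(\tau-C\varepsilon_t^2)\|X_tu\|\qquad\text{for all }u\in\Real^p .
\]
\end{lem}
\begin{proof}
We drop the index $t$. In \eqref{factor} we have $E=\one\one^*+\varepsilon^2zz^*+\varepsilon^4(S+\frac12z^2(z^2)^*)+O(\varepsilon^6)$. Let $f\perp\one$ be a unit vector. Subtracting from $f$ a constant of size $O(\varepsilon^2)$ makes $\ip\one{Gf}$ vanish and does not change $JPf$. Hence
\begin{equation}\label{expand}
JPf=\varepsilon^2\big(\ip zf+O(\varepsilon^2)\big)JZ^{-1}z+\varepsilon^4J\big(S+\tfrac12z^2(z^2)^*\big)f+O(\varepsilon^6).
\end{equation}
In particular $JPz=\varepsilon^2(1+O(\varepsilon^2))\hat z$ for a unit vector $\hat z=z+O(\varepsilon^2)$. If $f\perp z$, then $JPf=\varepsilon^4(Tf+O(1)z)+O(\varepsilon^6)$. Let $\widehat\Pi=I-\hat z\hat z^*$. As $\widehat\Pi JPz=0=Tz$, we get
\begin{equation}\label{transverse}
\widehat\Pi JPf=\varepsilon^4Tf+O(\varepsilon^6)\qquad\text{for all unit }f\perp\one .
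\end{equation}
It follows that
\[
X_{t+1}M_tX_{t+1}^*=JP\,\Gamma\,(JP)^*=\varepsilon^6(1+O(\varepsilon^2))\hat z\hat z^*+\varepsilon^{12}\widehat S,
\]
where $\widehat S$ is bounded and $\widehat\Pi\widehat S\widehat\Pi=TST+O(\varepsilon^2)$. The points move by $O(\varepsilon)$, so the weights change by factors $1+O(\varepsilon)$. As a quadratic form, $\Gamma_{t+1}$ is thus within a factor $1+O(\varepsilon)$ of the last display. With respect to $\hat z$ and $\hat z^\perp$, its diagonal blocks are $\varepsilon^6(1+O(\varepsilon))$ and $\varepsilon^{12}(TST+O(\varepsilon))$. Its off-diagonal block is $O(\varepsilon\cdot\varepsilon^3\cdot\varepsilon^6)=O(\varepsilon^{10})$.

The top eigenvalue of $\Gamma_{t+1}$ is therefore $\varepsilon^6(1+O(\varepsilon))$, with eigenvector $\hat z+O(\varepsilon^4)$. A unit vector orthogonal to this eigenvector has component $O(\varepsilon^4)$ along $\hat z$, which contributes $O(\varepsilon^{14})$ to the quadratic form. So the rest of $\Gamma_{t+1}$ is $\varepsilon^{12}(TST+O(\varepsilon))$. This proves the three estimates.

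Finally, let $f$ be a unit vector in the range of $X_t$, which is spanned by $z$ and the range of $S$. If $|\ip zf|\ge\varepsilon$, then \eqref{expand} gives $\|JPf\|\ge\varepsilon^3/2\ge\varepsilon^4$. Otherwise \eqref{transverse} gives $\|JPf\|\ge\varepsilon^4(\tau-C\varepsilon^2)$.
\end{proof}

To follow the eigenvalues of $S_t$ we use one more fact.

\begin{lem}\label{graded}
Let $0\preceq S\preceq T$ and $0<\delta\le\frac12$, and suppose that $\mu_{j+1}(T)\le\delta\mu_j(S)$ for $j\le m$. Then for $j\le m$,
\[
(1-\delta)^m\mu_j(T)^2\mu_j(S)\le\mu_j(TST)\le(1-\delta)^{-m}\mu_j(T)^2\mu_j(S).
\]
If $S$ has rank $m$, then also $\|Tv\|\ge(1-\delta)\mu_m(T)\|v\|$ on the range of $S$.
\end{lem}
\begin{proof}
The case $\mu_j(S)=0$ is trivial. Otherwise let $V$ and $W$ be spanned by the top $j$ eigenvectors of $S$ and of $T$, respectively. For a unit vector $w\perp W$ we have $\mu_j(S)\|\Pi_Vw\|^2\le\ip w{Sw}\le\mu_{j+1}(T)$. Hence $\|\Pi_{W^\perp}\Pi_V\|^2\le\delta$, that is, $\|\Pi_Wv\|^2\ge(1-\delta)\|v\|^2$ on $V$. For $j=m$ this gives the last claim. Taking the determinant of $\Pi_WTS^{1/2}:V\to W$ gives
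\[
\prod_{i\le j}\mu_i(TST)\ge(1-\delta)^j\prod_{i\le j}\mu_i(T)^2\mu_i(S).
\]
The reverse inequality holds without the factor $(1-\delta)^j$, since the norm of the $j$-th exterior power is submultiplicative. Divide the bounds for $j$ by those for $j-1$.
\end{proof}

\subsection{A Cascade of Resonances}

\begin{thm}\label{lower}
Let $p\ge2$ and $n\ge p+1$, and let $h,\lambda,d_{\max}$ be arbitrary.
\begin{enumerate}
\item[(a)] There is a nonempty open set of data sets for which $\gamma_2=\dots=\gamma_p=2\gamma_1$ and
\[
\sigma_k^{(t+1)}/(\sigma_k^{(t)})^3=\exp(\Theta(t^{2k-3})),\qquad k=2,\dots,p .
\]
\item[(b)] For some of these data sets, $s_p^{(t+1)}/(s_p^{(t)})^3=\exp(\Theta(t^{2p-3}))$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Choose a unit vector $z_0\perp\one$ with $c_0=\|\varphi_0\|^2\in(0,\frac18)$. This is possible because $\varphi_0=0$ exactly when $z_0$ takes two values, and $n\ge3$. Let $\Pi_t$ be the projection onto $\varphi_t^\perp$, and define
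\[
b_0(t)=1,\qquad b_{2j-1}(t)=\mu_j(S_t),\qquad b_{2j}(t)=\mu_j(\Pi_tS_t\Pi_t),\qquad j=1,\dots,m.
\]
With $\delta_t=2^{-t}\delta$ for a small $\delta\le\frac14$, we will maintain
\begin{equation}\label{cone}
\tfrac12c_0\le\|\varphi_t\|^2\le2c_0,\qquad b_{i+1}(t)\le\delta_tb_i(t)\quad(0\le i<2m).
\end{equation}

\emph{One step.} Assume \eqref{cone} at time $t$, drop the index $t$, and mark time $t+1$ by a prime. We have $c_0/2\le\mu_1(T)\le\frac12$. Restricting $T$ to $\varphi^\perp$ gives $\mu_{j+1}(T)\le b_{2j}$. Conversely, $\ip{\Pi v}{S\Pi v}\le2\ip v{Sv}+2\|v-\Pi v\|^2$, so $I-\Pi+\Pi S\Pi\preceq(6/c_0)T$. Thus $\mu_j(T)\asymp b_{2j-2}$ for $j\le m$.

Apply Lemma~\ref{graded} to $S\preceq T$. It gives $\mu_j(TST)\asymp b_{2j-2}^2b_{2j-1}$. Next apply it to $S^{1/2}\Pi S^{1/2}\preceq S$. The first of these operators has eigenvalues $b_{2j}$, and $\mu_{m+1}(S)=0$, so the hypothesis holds. Since $\Pi TST\Pi=\Pi S^3\Pi$ has the same eigenvalues as $S(S^{1/2}\Pi S^{1/2})S$, we get $\mu_j(\Pi TST\Pi)\asymp b_{2j-1}^2b_{2j}$. By Lemma~\ref{thin}, there is therefore $\Lambda\ge1$, independent of $\delta$ and $\varepsilon_0$, such that
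\begin{equation}\label{cascade}
\Lambda^{-1}b_{i-1}^2b_i-\Lambda\varepsilon\le b_i'\le\Lambda b_{i-1}^2b_i+\Lambda\varepsilon\quad(1\le i\le2m),\qquad b_1'\le\tfrac14b_1+\Lambda\varepsilon .
\end{equation}

\emph{The initial data.} Fix $\delta\le1/(4\Lambda)$, and an $m$-dimensional subspace of $\{\one,z_0\}^\perp$ containing $\varphi_0$. Any two interlacing lists, of lengths $m$ and $m-1$, are the spectra of a real symmetric matrix and of its compression to a given hyperplane \citep{fan1957}. So we can choose $S_0$ on this subspace with $b_i(0)=(\delta/2)^i$ for $i<2m$ and $b_{2m}(0)=0$. Define comparison sequences by $\ell_0(t)=1$ and
\[
\ell_i(0)=\tfrac12(\delta/2)^i,\qquad\ell_i(t+1)=\ell_{i-1}(t)^2\ell_i(t)/(2\Lambda),\qquad1\le i<2m .
\]
Then $\log(1/\ell_i(t))=O(t^i)$. Hence, for every sufficiently small $\varepsilon_0$,
\begin{equation}\label{small}
(\sqrt2\,\varepsilon_0)^{3^t}\le\delta_t\,\ell_{2m-1}(t)^3/(8\Lambda^2)\qquad\text{for all }t\ge0 .
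\end{equation}
The operator $\varepsilon_0^2z_0z_0^*+\varepsilon_0^4S_0$ is positive semidefinite of rank $p$ and annihilates $\one$. It is therefore $\Gamma_0$ for some data set, of diameter $O(\varepsilon_0)$.

\emph{Induction.} We show that \eqref{cone} holds for all $t$, together with $b_i(t)\ge\ell_i(t)$ for $i<2m$ and $\sqrt2\,\varepsilon_t\le(\sqrt2\,\varepsilon_0)^{3^t}$. Assume this up to time $t$. Lemma~\ref{thin} gives $\varepsilon_{t+1}\le2\varepsilon_t^3$ and $z_{t+1}=z_0+O(\varepsilon_0^2)$, which preserves the conditions on $\varepsilon$ and $\varphi$. By \eqref{small}, $\varepsilon\le\delta_tb_{2m-1}^3/(8\Lambda^2)$. So \eqref{cascade} yields, for $1\le i<2m$,
\begin{equation}\label{clean}
\frac{b_{i-1}^2b_i}{2\Lambda}\le b_i'\le2\Lambda b_{i-1}^2b_i,\qquad b_1'\le\frac{b_1}2,\qquad\frac{b_{i+1}'}{b_i'}\le2\Lambda^2\delta_t^3+\frac{\delta_t}4\le\frac{\delta_t}2 .
\end{equation}
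This closes the induction. The argument applies to all nearby data sets, since the initial inequalities have room to spare.

By \eqref{clean}, $\log(1/b_1(t))=\Theta(t)$, and then $\log(1/b_i(t))=\Theta(t^i)$ for $1\le i<2m$ by induction on $i$. For $k\ge2$ put $i=2k-3$. We have $\sigma_1^{(t)}\asymp\varepsilon_t$ and $\sigma_k^{(t)}\asymp\varepsilon_t^2b_i(t)^{1/2}$. Hence $\gamma_k=2\gamma_1$, and
\[
\frac{\sigma_k^{(t+1)}}{(\sigma_k^{(t)})^3}\asymp\Big(\frac{b_i(t+1)}{b_i(t)^3}\Big)^{1/2}\asymp\frac{b_{i-1}(t)}{b_i(t)}=\exp(\Theta(t^{2k-3})).
\]

(b) We rotate the data so that the last feature follows the thinnest axis. The weight update does not commute with rotations, so we find the rotation by a fixed point argument. Constants below do not depend on $\delta$, which we take small enough.

Put $\xi_t=\varepsilon_t^2b_{2m-1}(t)^{1/2}\asymp\sv_p(X_t)$. Note that $\mu_m(T_t)\ge b_{2m-1}(t)$ and $\varepsilon_t\le\delta_tb_{2m-1}(t)^3$. Lemmas~\ref{thin} and~\ref{graded} therefore give
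\[
\xi_{t+1}\le(1+C\delta_t)\,\varepsilon_t^4\mu_m(T_t)\,\xi_t,\qquad\|X_{t+1}u\|\ge(1-C\delta_t)\,\varepsilon_t^4\mu_m(T_t)\,\|X_tu\| .
\]
As $\sum_t\delta_t=2\delta$, it follows that $\|X_tu\|/\xi_t\le2\|X_Nu\|/\xi_N$ for all $t\le N$ and all $u$. Let $u_N$ be a unit vector minimizing $\|X_Nu\|$. Then
\begin{equation}\label{follow}
\|X_tu_N\|\le C\sv_p(X_t)\qquad\text{for }0\le t\le N .
\end{equation}
By \eqref{cone} and \eqref{small}, $\sv_p(X_t)\le C\delta\sv_{p-1}(X_t)$ for all $t$. Thus $u_N$ is unique up to sign. By \eqref{follow} at $t=0$, we can choose the sign so that $|u_N-u_0|\le C\delta\le\frac12$.

The initial weights are equal, so rotating the data leaves $\Gamma_0$ unchanged and keeps all the estimates above valid. Let $\mathcal B$ be the closed ball of radius $\frac12$ about zero in $\Real^{p-1}$. Choose rotations of the data, depending continuously on $v\in\mathcal B$, for which $u_0=(v,\sqrt{1-|v|^2})$. Let $\psi_N(v)$ consist of the first $p-1$ coordinates of $u_N$. The map $v\mapsto v-\psi_N(v)$ is continuous and sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $v^{(N)}$, at which $u_N$ is the $p$-th coordinate vector.

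Take a limit point of the $v^{(N)}$. For the corresponding data, \eqref{follow} and continuity give $\sv_p(X_t)\le s_p^{(t)}\le C\sv_p(X_t)$ for every $t$. Hence $s_p^{(t)}\asymp\sigma_p^{(t)}$, and (b) follows from (a).
\end{proof}

Since the set in (a) is open, a sample of size $n\ge p+1$ from a nondegenerate Gaussian law falls in it with positive probability. The cubic ratios of the principal axes can therefore diverge for Gaussian samples, although they converge for the population in \eqref{old}.

\section{Discussions}

We have extended the feature-wise rate theorem for WBMS from a Gaussian population to every finite data set, with learned weights and any number of clusters. The order three survives for every nonvanishing feature and principal axis on the logarithmic scale. The Gaussian constant $2w_l/h$ becomes a lower bound. Without resonance the exact constant is $2w_l/(h\,\omega_l)$, and with resonance the worst growth of the cubic ratio in dimension $p\ge2$ is $\exp(\Theta(t^{2p-3}))$. The same proofs apply with the weights frozen at $1/p$, so these results also hold for ordinary BMS.

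Theorem~\ref{main} is asymptotic, and its constants depend on the data. It does not bound the time that clusters take to form. Its proof uses the positivity of the expansion \eqref{factor}, and we have not treated kernels that differ from the Gaussian near zero. It also remains open how likely a resonance is for a large random sample.

\end{document}
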